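\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand*{\cM}{\mathcal{M}}
\newcommand*{\cR}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Minimum Stable Re-allocations for School Choice\\ from a Single Counting Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gajulapalli, Liu and Vazirani \cite{GLV19} showed that, under strict preferences, a stable matching can be repaired in polynomial time with the fewest re-allocations after either new schools or new students arrive. For new students, their two rounds are incentive compatible for students if the first round is student-optimal. We derive all three statements from one short count of seats, assuming no result on stable matchings.
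\end{abstract}

\section{Preliminaries}

\subsection{Stable and envy-free matchings for school choice}

An instance has finite sets $S$ of students and $H$ of schools, and school $h$ has $c(h)\ge 0$ seats. Each student strictly ranks $H\cup\{\emptyset\}$ and each school strictly ranks $S\cup\{\emptyset\}$. A pair $(s,h)$ is \emph{acceptable} if each member ranks the other above $\emptyset$. A \emph{matching} is a map $A:S\to H\cup\{\emptyset\}$ that uses only acceptable pairs and gives each school $h$ at most $c(h)$ students. Student $s$ is \emph{unmatched} if $A(s)=\emptyset$. Under a matching $A$:
\begin{enumerate}
\item $s$ \emph{wants} $h$ if $(s,h)$ is acceptable and $s$ prefers $h$ to $A(s)$;
\item $h$ is \emph{full} if it has $c(h)$ students, and \emph{closed to} $s$ if it is full and prefers each of its students to $s$;
\item $s$ \emph{blocks} with $h$ if she wants $h$ and $h$ is not closed to her.
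\end{enumerate}
A matching is \emph{stable} if no student blocks. It is \emph{envy-free} if every school prefers each of its students to each student who wants it. Thus a matching is stable exactly when it is envy-free and every wanted school is full.

\section{Problem Definition}

We use the two-round model of \cite{GLV19}. In round $\cR_1$, a mechanism $\cM_1$ picks a stable matching $M$, which may be arbitrary. In round $\cR_2$, newcomers join one side and are inserted into the lists of the other side, with the old entries keeping their order. A mechanism $\cM_2$ must then pick a stable matching $M'$ of the enlarged instance. We say that $M'$ \emph{re-allocates} $s\in S$ if $M(s)$ is a school and $M'(s)\ne M(s)$. A \emph{minimum stable re-allocation} is a stable matching of the enlarged instance that re-allocates the fewest students. A mechanism is dominant strategy incentive compatible (DSIC) for students if, whatever the others report, no student gets a better assignment by reporting a false list.

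Theorems \ref{thm:schools} and \ref{thm:students} below are the two main theorems of \cite{GLV19}, and the algorithms and corollaries are also theirs. We do not treat their NP-hardness results. In each setting, their proof combines $M$ with an optimal solution, checks that the combination respects capacities and is stable, and then compares the algorithm with every optimal solution by induction. For DSIC they invoke the theorem of Dubins and Freedman \cite{DF81} and Roth \cite{Rot82}. The later version \cite{GLMV20} takes $M$ to be student-optimal.

Two other routes to minimality are known. One can compute a maximum-weight stable matching, which handles more general changes but relies on rotations or the stable matching polytope; see \cite{BCK20,BHN21,BEY22}. Alternatively, work on vacancy and layoff chains \cite{BRR97,WR18,BGJ22a,BGJ22b} identifies the end of such a chain as the join of the initial matching with an extreme stable matching, and minimality can be read off from that formula. This second line of work is the closest to ours.

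Our proof looks at the moment just after a student leaves a school. In Setting I that school has an empty seat, and in Setting II that student has no seat. A single lemma shows that in either case \emph{the broken pair lies in no stable matching}, and the same lemma gives DSIC. So we never form a join or examine an optimal solution, and we do not need the Dubins--Freedman theorem.

\subsection{Setting I (New Schools)}

Here a set $H'$ of schools opens in round $\cR_2$.

\begin{theorem}\label{thm:schools}
For every stable round $\cR_1$ matching $M$, Algorithm \ref{alg:schools} finds a minimum stable re-allocation for students $S$ and schools $H\cup H'$ in polynomial time.
\end{theorem}

\subsection{Setting II (New Students)}

Here a set $N$ of students arrives in round $\cR_2$.

\begin{theorem}\label{thm:students}
Let $\cM_2$ be Algorithm \ref{alg:students}.
\begin{enumerate}
\item[(a)] For every stable round $\cR_1$ matching $M$, $\cM_2$ finds a minimum stable re-allocation for students $S\cup N$ and schools $H$ in polynomial time.
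\item[(b)] With any such $M$ held fixed, no student gains by reporting a false list to $\cM_2$.
\item[(c)] If $\cM_1$ returns the student-optimal stable matching, then $(\cM_1,\cM_2)$ is DSIC for students.
\end{enumerate}
\end{theorem}

Part (c) is the sense in which \cite{GLV19} proves DSIC. The statement printed there names the participants of Setting I; we use the intended ones, as in \cite[Theorem 5]{GLMV20}.

\section{Mechanism for New Schools}

The mechanism offers each empty seat to the best student who wants it.

\begin{example}\label{ex:chain}
Schools $1$ and $2$ have one seat each. Students $a,b$ have lists $(1,2),(2,1)$, and schools $1,2$ have lists $(b,a),(a,b)$. Let $M$ send $a$ to $2$ and $b$ to $1$. Now school $3$ opens with one seat; it accepts only $a$, who ranks it first. Then $a$ moves to $3$, and afterwards $b$ moves to $2$. School $2$ has an empty seat only between the two moves. The proof below uses this passing vacancy to certify that $a$ had to leave.
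\end{example}

\begin{algorithm}[H]
\caption{Repair after new schools open \cite{GLV19}}
\label{alg:schools}
\begin{algorithmic}
\STATE Start from $M$, with the schools of $H'$ empty
\WHILE{some school $h$ is wanted and not full}
\STATE Move to $h$ its favorite among the students who want it
\ENDWHILE
\RETURN the current matching $M'$
\end{algorithmic}
\end{algorithm}

The next lemma is a version of the Rural Hospitals Theorem \cite{Rot86} in which one matching is only envy-free, and its proof is a count in the style of Gale and Sotomayor \cite{GS85}. That $X(s)\neq\emptyset$ is known; see \cite[Proposition 2]{BGJ22a}, which builds on \cite{WR18}. Our contribution is the way the lemma is used.

\begin{lemma}\label{lem:count}
Let $X$ be a stable matching and $F$ an envy-free matching of the same instance. If student $s$ prefers $F(s)$ to $X(s)$, then $X(s)$ is a school, and this school is full under $F$.
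\end{lemma}

\begin{proof}
Call a student $u$ a \emph{gainer} if she prefers $F(u)$ to $X(u)$; note that $F(u)$ is then a school. Let $G=\{F(u): u \text{ is a gainer}\}$.

Take $g=F(u)\in G$, where $u$ is a gainer. Under $X$, student $u$ wants $g$, so $g$ is filled with students it prefers to $u$. Let $t$ be one of them. Since $F$ is envy-free and puts $u$ in $g$, student $t$ does not want $g$ under $F$. Hence $F(t)=g$ or $t$ is a gainer, and either way $F(t)\in G$.

So the students who fill all the seats of $G$ under $X$ also sit in $G$ under $F$. They therefore fill $G$ under $F$ too, leaving no seat for anyone else. As $F(s)\in G$, student $s$ is one of them. Thus $X(s)\in G$, and $X(s)$ is full under $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:schools}]
The initial matching is envy-free, because the new schools are empty and each old school is wanted by the same students as before. Every move keeps it envy-free: nobody starts to want a school, and the school that gains a student prefers her to all others who want it. Each move takes a student up her list, so there are at most $|S|\cdot|H\cup H'|$ moves. At the end every wanted school is full, so $M'$ is stable.

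Suppose a move takes $s$ out of school $h$, and let $F$ be the matching just after it. Then $s$ prefers $F(s)$ to $h$, and $h$ is not full under $F$. By Lemma \ref{lem:count}, no stable matching $X$ of the enlarged instance has $X(s)=h$. Hence each student re-allocated by $M'$ is re-allocated by every stable matching.
\end{proof}

Applied to two stable matchings, Lemma \ref{lem:count} shows that they match the same students. So in either setting, counting newly matched students as re-allocated would only add a constant to the objective.

\begin{corollary}
In Setting I, all minimum stable re-allocations re-allocate the same students, and $M'$ is the school-optimal one.
\end{corollary}

\begin{proof}
The first claim follows from the last sentence of the preceding proof. Let $X$ be a minimum stable re-allocation, and suppose that some $s$ prefers $h=M'(s)$ to $X(s)$. By the first claim $M(s)\neq h$, so $s$ was moved to $h$; let $F$ be the matching just before that move. Since $h$ is closed to $s$ under $X$ and not full under $F$, it prefers to $s$ some $t$ with $X(t)=h\ne F(t)$. The algorithm chose $s$, so $t$ does not want $h$ under $F$. Thus $t$ prefers $F(t)$ to $X(t)=h$, contradicting Lemma \ref{lem:count}.

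Consequently, a student whom $X$ but not $M'$ assigns to a school wants that school under $M'$. So $M'$ fills it with students it prefers to her.
\end{proof}

\section{Mechanism for New Students}

Part (c) of Theorem \ref{thm:students} needs some assumption on $\cM_1$, as the next example shows.

\begin{example}
Take the round $\cR_1$ instance of Example \ref{ex:chain} and let $N$ be empty, so that $\cM_2$ must return $M$. The school-optimal stable matching sends $a$ to her second choice. If she lists only school $1$, the unique stable matching sends her there.
\end{example}

The mechanism is deferred acceptance \cite{GS62}, started from $M$. Fix an order of the students, independent of their reports, in which $S$ precedes $N$.

\begin{algorithm}[H]
\caption{Repair after new students arrive \cite{GLV19}}
\label{alg:students}
\begin{algorithmic}
\STATE Start from $M$, with the students of $N$ unmatched
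\WHILE{some unmatched student blocks}
\STATE Let $s$ be the first such student, and $h$ her favorite school among those she blocks with
\STATE Assign $s$ to $h$; if $h$ was full, it drops its worst student
\ENDWHILE
\RETURN the current matching $M'$
\end{algorithmic}
\end{algorithm}

We now apply Lemma \ref{lem:count} with the roles exchanged, so that the algorithm's matching is the stable one. The device of cutting a list down to one school before using a rural hospitals statement comes from the proof of incentive compatibility by Hatfield and Milgrom \cite{HM05}.

\begin{lemma}\label{lem:closed}
Suppose that under a matching $A$ no matched student blocks, $s$ is unmatched, and $h$ is closed to $s$. Then no stable matching assigns $s$ to $h$, even if her list is replaced by any other.
\end{lemma}

\begin{proof}
Suppose $Y$ is such a matching. Delete all students other than $s$ who are unmatched under $A$, and let $s$ list only $h$ above $\emptyset$. In the resulting instance $A$ is stable. What remains of $Y$ is envy-free, since $s$ wants nothing and deleting students creates no envy. But $s$ prefers $Y(s)=h$ to $A(s)=\emptyset$, contradicting Lemma \ref{lem:count} with $X=A$ and $F=Y$.
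\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:students}]
(a) A full school changes only by trading its worst student for a better one. So it is closed to the student it drops, and a school that is closed to a student stays closed to her. Hence no pair is formed twice, and there are at most $|S\cup N|\cdot|H|$ steps. No matched student ever blocks: the schools she wants are closed to her when she gets her seat, whether from $M$ or from the algorithm, and they stay closed. At the end no unmatched student blocks either, so $M'$ is stable.

Just after $h$ drops $s$, she is unmatched and $h$ is closed to her. By Lemma \ref{lem:closed}, no stable matching of the enlarged instance assigns $s$ to $h$. Hence each student re-allocated by $M'$ is re-allocated by every stable matching.

(b) The algorithm reads the list of $s$ only while she is unmatched. So the runs on her true list and on a false list agree until she is first unmatched, and if this never happens her report has no effect. If it does happen, no matched student blocks at that point. As in (a), the run on the false list then ends in a matching that is stable for the reported lists.

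Consider the last moment of the truthful run at which $s$ is unmatched. Every acceptable school she prefers to $M'(s)$ is closed to her then, because either she chooses $M'(s)$ next or the algorithm stops. By Lemma \ref{lem:closed},
\begin{equation}\tag{$*$}\label{eq:best}
\text{whatever list $s$ reports, no stable matching gives her a school she truly prefers to $M'(s)$.}
\end{equation}
In particular, the false list does not help her.

(c) Run the algorithm from the empty matching, treating every student as new. Every student starts unmatched, so \eqref{eq:best} holds for all of them, and the output is the student-optimal stable matching. Since $S$ precedes $N$, such a run on $S\cup N$ first computes the student-optimal matching $M$ for $S$ and then continues exactly as $\cM_2$ does. The two rounds together are therefore one run from the empty matching, and (b) applies to this run.
\end{proof}

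\begin{corollary}
In Setting II, all minimum stable re-allocations re-allocate the same students, and $M'$ is the student-optimal one.
\end{corollary}

\begin{proof}
The first claim follows from the last sentence of the proof of (a). So a student who is never unmatched during the run keeps her school in every minimum stable re-allocation. Every other student satisfies \eqref{eq:best}.
\end{proof}

\end{document}
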